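# The Price of Contamination-Free Estimation with Many Treatment Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much precision must be given up to reduce contamination bias. There are $K\ge2$ treatments and a control, and trimming has left every propensity score at least $\tau$. Put $\rho=(K+1)\tau\le1/2$. Suppose an estimator may have $R$ times the variance of least squares when effects are constant and errors are homoskedastic. Its least possible contamination, in the worst design and per unit of effect heterogeneity, is within universal constants of

$$\Big(1-\frac R{R^\star}\Big)_+\left[1+\min\left\{\frac1\rho,\ \sqrt{\frac1\rho\log\Big(1+\min\Big\{\rho K^2,\frac1{R-1}\Big\}\Big)}\right\}\right].$$

We find the threshold $R^\star$ exactly. As $\rho\to0$ it is asymptotic to $1/(16\tau)$, half the worst-case variance ratio of trimmed doubly robust estimation. We also find the leading constant when $R,K\to\infty$ and $R\rho\to0$. The bounds are proved for weighting estimators with arbitrary covariates. With Gaussian errors and finitely many strata they hold asymptotically for all estimators, and a convex program attains them without knowledge of the propensity scores.

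**JEL Codes:** C14, C21

**Keywords:** contamination bias, multi-arm causal inference, trimming, weak overlap, lower bounds, electrical flows

## 1 Introduction

When an outcome is regressed on several treatment indicators and flexible controls, the coefficient on one arm picks up the heterogeneous effects of the others (Goldsmith-Pinkham, Hull, and Kolesár, 2024, henceforth GPHK). Çetin (2025) proposes to discard units whose smallest propensity score is below $\tau$ and to apply augmented inverse-propensity weighting (AIPW) to the rest. This estimator, GOATE–DML, is meant to accommodate many arms, and its simulations suggest that little precision is lost relative to ordinary least squares (OLS). That raises the question of how far such a procedure can be improved. Can a cheaper estimator remove contamination? If not, how much contamination must a cheaper estimator retain?

Earlier work addresses parts of this question for a given design. GPHK bound the contamination of OLS in terms of its weights and identify the most precise contamination-free comparison, the easiest-to-estimate (EW) contrast. De Chaisemartin (2021) and Kwon and Sun (2026) trade variance against bias under bounds on the effects or on their dispersion. This approach goes back to Donoho (1994); see also Armstrong and Kolesár (2018). These results do not say how severe the trade-off can be for given $K$ and $\tau$.

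A separate literature reads least-squares weights as electrical currents (Tjur, 1991; Rücker, 2012; Jochmans and Weidner, 2019). Contamination is then essentially the mean length of the current's paths, a quantity used in network meta-analysis by König, Krahn, and Binder (2013). Kelner and Maymounkov (2011) bound this length on expanders. Florescu, Kyng, Probst Gutenberg, and Sachdeva (2024) prove the optimal bound, a logarithm divided by the conductance. Those theorems concern the least-squares flow alone, and overlap guarantees conductance only of order $\rho=(K+1)\tau$. We use their level-set argument for the OLS endpoint. The rest of the trade-off needs a different argument.

The paper contributes four results, with variances evaluated under constant effects and homoskedastic errors. First, we compute the exact worst-case price $R^\star$ of removing contamination (Theorem 4.1). As $\rho\to0$, the worst-case variance ratio of trimmed AIPW can be halved, and no contamination-free weighting does better. Second, for $\rho\le1/2$ we determine the whole frontier between contamination and variance up to universal constants (Theorem 4.2). For a finely binned continuous dose, any fixed relative increase in variance lowers worst-case contamination from order $1/\rho$ to order $1/\sqrt\rho$. Third, we obtain sharp constants for large variance budgets (Theorem 4.3). Fourth, with Gaussian errors and finitely many strata, the frontier binds every estimator asymptotically, including pretest and adaptively trimmed ones (Theorem 5.1). We know of no earlier worst-case characterization of this frontier.

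Section 2 defines the problem, and Section 3 locates the standard estimators within it. Section 4 gives the frontier. Section 5 treats arbitrary estimators, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Setup and Assumptions

We observe i.i.d. copies of $(Y,D,W)$ with $D\in\{0,\dots,K\}$, $K\ge2$. Arm 0 is the control and arm 1 is the arm of interest. Write $N=K+1$, $p_k(W)=P(D=k\mid W)$ and $m(k,W)=E[Y\mid D=k,W]$. A *design* $P$ is a law of $(D,W)$, and $\|\cdot\|$ is the $L_2(P)$ norm. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Assumption 2.1** (Unconfoundedness). *Potential outcomes are independent of $D$ given $W$, so $\Delta_k(W)=m(k,W)-m(0,W)$ is the conditional effect of arm $k$.*

**Assumption 2.2** (Overlap after trimming). *$\min_kp_k(W)\ge\tau>0$ almost surely. We write $\rho=N\tau\le1$.*

**Remark 2.1** (Trimmed populations). Conditioning on $\{\min_kp_k(W)\ge\tau\}$ leaves propensity scores unchanged. Assumption 2.2 therefore describes exactly the populations that the rule in Çetin (2025) can retain. We take the retained population as given.

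Effects are constant when $m$ belongs to

$$\mathcal G=\{g=u(D)-v(W):u\in\mathbb R^N,\ v\in L_2\}.$$

On $\mathcal G$, the effect of arm 1 is $\theta(g)=u_1-u_0$. Call a weight $\alpha(D,W)\in L_2(P)$ *admissible* if

$$E[\alpha g]=\theta(g)\quad\text{for all }g\in\mathcal G.\tag{1}$$

Equivalently, $E[\alpha\mid W]=0$ and $E[\alpha\mathbf 1\{D=k\}]=\mathbf 1\{k=1\}-\mathbf 1\{k=0\}$. With constant effects and unit error variance, the sample analogue of $E[\alpha Y]$ has asymptotic variance $\|\alpha\|^2$. Theorem 5.1 makes this precise.

Put $\lambda_k(W)=p_k(W)\alpha(k,W)$. For general $m$ we have the GPHK decomposition

$$E[\alpha Y]=E[\lambda_1\Delta_1]+\sum_{k\ge2}E[\lambda_k\Delta_k],\qquad E\lambda_1=1,\quad E\lambda_k=0\ \ (k\ge2).$$

If each of $\Delta_2,\dots,\Delta_K$ varies over an interval of length one, the largest possible value of the sum over $k\ge 2$ is the *contamination*

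$$C(\alpha)=\tfrac12E\big[|\alpha|\mathbf 1\{D\ge2\}\big]\le\tfrac12E|\alpha|-1.\tag{2}$$

The inequality holds because arms 0 and 1 each contribute at least one to $E|\alpha|$.

Let $V$ be the least value of $\|\alpha\|^2$ over admissible weights. For a variance budget $R\ge1$, define

$$\Gamma_P(R)=\inf\{C(\alpha):\alpha\text{ admissible},\ \|\alpha\|^2\le RV\},\qquad\Gamma(K,\tau,R)=\sup_P\Gamma_P(R).$$

The supremum is over designs satisfying Assumption 2.2. Both functions are convex and nonincreasing in $R$. We do not restrict $\lambda_1$, so our lower bounds apply to every weighted average effect of arm 1.

## 3 Mappings to OLS, EW, and GOATE–DML

**OLS.** All admissible weights have the same projection $\alpha^\circ$ onto the closed subspace $\mathcal G$. This is the weight of the regression of $Y$ on arm indicators and an unrestricted function of $W$. It has the form $\alpha^\circ=u(D)-E[u(D)\mid W]$, and

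$$V=\|\alpha^\circ\|^2,\qquad\|\alpha\|^2=V+\|\alpha-\alpha^\circ\|^2,\qquad\theta(g)\le\sqrt V\,\|g\|\quad(g\in\mathcal G).\tag{3}$$

**EW.** Let $r=p_1/(p_0+p_1)$ and $1/V_{\rm EW}=E[p_0p_1/(p_0+p_1)]$. The weight $V_{\rm EW}(D-r)\mathbf 1\{D\le1\}$ is admissible. It has variance $V_{\rm EW}$ and no contamination.

**GOATE–DML.** On the retained population, the AIPW score uses the weight $\mathbf 1\{D=1\}/p_1-\mathbf 1\{D=0\}/p_0$. It has variance $V_{\rm AIPW}=E[1/p_0+1/p_1]$ and no contamination.

## 4 The Contamination–Variance Frontier

### 4.1 The price of zero contamination

Define

$$R^\star=1+\max_{\tau\le a\le1-K\tau}\frac{(a-\tau)^2(1-a-\tau)}{4a\tau}.$$

**Theorem 4.1** (Exact threshold). *Under Assumption 2.2:*

*(i) Every design has $V_{\rm EW}\le R^\star V$, and $\Gamma(K,\tau,R)\ge1-\sqrt{R/R^\star}$. Hence $\Gamma(K,\tau,R)=0$ if and only if $R\ge R^\star$.*

*(ii) If $\rho\le1/2$, then $(1-2\tau)^3\le16\tau(R^\star-1)\le(1-2\tau)^2$.*

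*(iii) $(1-\rho)/(8\tau)\le\sup_PV_{\rm AIPW}/V\le(1+2\tau)^2/(8\tau)$.*

*Proof.* See Appendix A.1. □

**Remark 4.1** (Magnitudes). At the conventional threshold $\tau=0.1$ (Crump et al., 2009) with $K\le4$, $R^\star$ lies between 1.32 and 1.40. At $\tau=0.01$ with $K\le49$, it lies between 6.88 and 7.01. The factor of two between parts (ii) and (iii) is gained by letting the weights on $\Delta_1$ depart from those of the trimmed average effect.

### 4.2 The full frontier

With the convention $1/0=\infty$, put

$$Z=\min\Big\{\rho K^2,\frac1{R-1}\Big\},\qquad\Phi=1+\min\left\{\frac1\rho,\sqrt{\frac{\log(1+Z)}\rho}\right\}.$$

**Theorem 4.2** (Frontier). *Uniformly over $K\ge2$, $\rho\le1/2$ and $R\ge1$,*

$$\Gamma(K,\tau,R)\asymp(1-R/R^\star)_+\,\Phi.$$

*The lower bound uses designs with at most $K$ strata.*

*Proof Sketch.* For the lower bound, the arms form a ladder in which each stratum mainly compares two neighbors. A precise comparison of its ends must pass through every rung. For the upper bound, duality reduces the problem to constructing a monotone map of the real line that contracts the additive functions enough while shortening the line as little as possible. Appendix A.5 gives the proof. □

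**Corollary 4.1** (Binned continuous doses). *Let a dose on $[0,1]$ have conditional density at least $\rho\le1/2$. Cut it into $K+1$ equal bins and compare two of them. For fixed $\rho$ and all large enough $K$, the worst-case value of $\Gamma_P$ is of order $1/\rho$ at $R=1$. At any fixed $R>1$ it is of order*

$$1+\min\Big\{\rho^{-1},\sqrt{\rho^{-1}\log(R/(R-1))}\Big\}.$$

*Zero contamination in every design requires $R\ge R^\star\sim K/(16\rho)$ as $K\to\infty$.*

*Proof.* The resulting designs are exactly those with $\tau=\rho/N$, since any such design comes from a piecewise constant density. Apply Theorems 4.1 and 4.2. □

Thus a small variance allowance can remove most of the worst-case contamination of OLS, while removing all of it has a price that diverges with the number of bins.

### 4.3 Sharp constants for large budgets

For $s>0$, let

$$I(L)=\int_0^L\sqrt{Nx^2+L^3/3}\,dx,\qquad\Psi(s)=\max_{0\le L\le N}\{L-sI(L)\}.$$

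**Theorem 4.3** (Sharp constants). *If $\rho<1$ and $R\ge1$, then*

$$\Gamma(K,\tau,R)\ge\Psi\big(\sqrt{R\tau/(1-\rho)}\big)-4.\tag{4}$$

*If $\rho\le1$ and $R>4$, then*

$$\Gamma(K,\tau,R)\le\Psi\big((\sqrt R-2)\sqrt\tau\big)+15.\tag{5}$$

*Consequently $\Gamma(K,\tau,R)\sim\Psi(\sqrt{R\tau})$ when $R,K\to\infty$ and $R\rho\to0$. Moreover, when $R\to\infty$ and $R\tau\to0$,*

$$\sup_K\Gamma(K,\tau,R)\sim\frac35\Big(\frac2{5\kappa}\Big)^{2/3}(R\tau)^{-1/3},\qquad\kappa=\int_0^1\sqrt{z^2+\tfrac13}\,dz.$$

*Proof.* See Appendix A.4. □

The last constant is approximately $0.379$. In this regime, halving worst-case contamination takes eight times the variance, or eight times the trimming threshold.

## 5 Lower Bounds for Arbitrary Estimators

**Assumption 5.1** (Gaussian strata model). *$W$ takes finitely many values, and $Y=m(D,W)+e$ with $e\sim N(0,1)$ independent of $(D,W)$.*

Let $\mathcal M=\{m\in\mathcal G:\max|m|\le1\}$. For an arbitrary estimator $T_n$, define

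$$\mathcal C(T_n)=\sup_{m,t,b}\frac{E_{m+tb}T_n-E_mT_n}{t}.$$

Here $m\in\mathcal M$, $t>0$, and $b(D,W)\in[0,1]$ vanishes on arms 0 and 1. So $\mathcal C(T_n)$ measures how much the estimate responds to changes that affect only the other arms.

**Theorem 5.1** (Optimality among all estimators). *Fix a design satisfying Assumptions 2.2 and 5.1, and fix $R\ge1$. If*

$$\limsup_{n}\ n\sup_{m\in\mathcal M}E_m\{T_n-\theta(m)\}^2\le RV,\tag{6}$$

*then $\liminf_n\mathcal C(T_n)\ge\Gamma_P(R)$, even when $P$ is known. An estimator that does not use $P$ satisfies (6) and has $\mathcal C(T_n)\to\Gamma_P(R)$.*

*Proof Sketch.* The gradient of $E_mT_n$, averaged over constant-effect models, converges along a subsequence to an admissible weight. The Cramér–Rao inequality bounds its norm. The attaining estimator solves the convex program for $\Gamma_P(R)$ at the empirical design. See Appendix A.6. □

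The next example shows that the obstruction produces large errors at every sample size, so it also applies when $K$ grows with $n$.

**Proposition 5.1** (Spurious effects in finite samples). *Let $\rho\le1/2$, $R\ge1$ and $\xi=(RK^2\rho)^{1/3}$. There is a design with $K$ strata such that, for each $n$, there are $t>0$ and regression functions $m^0,m^1$ with the following properties under Assumption 5.1.*

*(i) Under $m^0$, effects are constant. Under $m^1$, $\Delta_1\equiv0$, every arm has average effect zero, and $|\Delta_k|\le t$.*

*(ii) Every estimator with $E_{m^0}\{T_n-\theta(m^0)\}^2\le RV/n$ satisfies*

$$P_{m^1}\{T_n>(K-1)t\}\ge1-4\xi,\qquad\text{where }(K-1)t\ge(2\xi)^{-1/2}\sqrt{RV/n}.$$

*Proof.* See Appendix A.7. □

When $RK^3\tau$ is small, the estimator reports an effect that is $K-1$ times any true effect and many times its permitted standard error.

## 6 Conclusion

Under a homoskedastic benchmark and $\rho\le1/2$, the worst-case cost of contamination-free estimation is a variance factor close to $1+1/(16\tau)$. Trimmed AIPW is asymptotically within a factor of two of this limit. For smaller budgets, Theorem 4.2 gives the contamination that must remain. These are worst-case statements, and $\Gamma_P(R)$ can be computed for any particular stratified design.

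Two questions remain open. We have not found the leading constant for bounded $R$. Our feasible estimator also assumes finitely many strata, although the bounds on weights allow arbitrary covariates.

## A Proofs of Main and Auxiliary Results

### A.1 Proof of Theorem 4.1

**Step 1. Upper bound in (i).** Take $u=(-\frac12,\frac12,0,\dots,0)$ and $g_0=u(D)-E[u(D)\mid W]$. By (3),

$$4/V\le4\|g_0\|^2=E\beta(p_0,p_1),\tag{7}$$

where

$$\beta(x,y)=x+y-(x-y)^2=\frac{4xy}{x+y}\Big[1+\frac{(x-y)^2(1-x-y)}{4xy}\Big].$$

By symmetry, let $x\ge y$. Overlap gives $\tau\le y\le x\le1-K\tau$. The bracket is nonincreasing in $y$, so it is at most $R^\star$. Hence $1/V\le R^\star/V_{\rm EW}$.

**Step 2. Lower bound in (i).** Take $u=(0,1,\frac12,\dots,\frac12)$ and $g=u(D)-r(W)$. Then $\theta(g)=1$, $|g|\le\frac12$ on $\{D\ge2\}$, and $\|g\mathbf 1\{D\le1\}\|^2=1/V_{\rm EW}$. By (1), every admissible weight satisfies

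$$1\le C(\alpha)+\|\alpha\|/\sqrt{V_{\rm EW}}.$$

It remains to find a design with $V_{\rm EW}=R^\star V$. Let $a$ attain the maximum defining $R^\star$. Use two equally likely strata with $(p_0,p_1)=(\tau,a)$ and $(a,\tau)$. Divide the remaining probability equally among the other arms. By symmetry, $E[g_0\mathbf 1\{D=k\}]=0$ for $k\ge2$. Thus $\alpha^\circ=g_0/\|g_0\|^2$, and Step 1 holds with equality.

**Step 3. Part (ii).** For the lower bound take $a=\frac12$. For the upper bound use $(a-\tau)/a\le1$ and $(a-\tau)(1-a-\tau)\le(1-2\tau)^2/4$.

**Step 4. Part (iii).** Let $c(x)=(1-\tau/x)(x-\frac12)$. We claim that $c(x)+c(y)\le(x-y)^2$ when $x\ge y\ge\tau$ and $x+y\le1$. If $x\le\frac12$, both terms on the left are nonpositive. Otherwise $\frac12-y\ge x-\frac12>0$, and

$$c(x)+c(y)\le(x-\tfrac12)\frac\tau y\,\frac{x-y}x\le(2x-1)(x-y)\le(x-y)^2.$$

The claim rearranges to $\frac\tau2(\frac1x+\frac1y)+\beta(x,y)\le1+2\tau$. By (7), $\frac\tau2V_{\rm AIPW}+4/V\le1+2\tau$. The arithmetic–geometric mean inequality gives the upper bound.

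For the lower bound, use two equally likely strata. Set $p_0=p_1=\tau$ in one and $p_0=p_1=\{1-(K-1)\tau\}/2$ in the other. Then $V_{\rm AIPW}\ge1/\tau$ and $V\le V_{\rm EW}\le8/(1-\rho)$. □

### A.2 Auxiliary lemmas for the upper bounds

For $g=u(D)-v(W)\in\mathcal G$, write $U=u(D)$, $X=v(W)$ and $h=(|U-X|-1)_+$.

**Lemma A.1** (Duality). *Let $H>0$. Suppose that for every $(u,v)$ there is a Lipschitz function $F$ with*

$$\|F(U)-F(X)\|\le\sqrt R\,\|h\|,\qquad u_1-u_0\le F(u_1)-F(u_0)+H.$$

*Then $\Gamma_P(R)\le H/2-1$.*

*Proof.* Apply (3) to $F(U)-F(X)\in\mathcal G$. This gives $\theta(g)\le H+\sqrt{RV}\,\|(|g|-1)_+\|$ for all $g\in\mathcal G$. Rescaling $g$ gives, for every $\eta>0$,

$$\theta(g)\le H\eta+\sqrt{RV}\,\|(|g|-\eta)_+\|.$$

If $g=g_1+g_2$ and $\|g_1\|_\infty\le\eta$, then $(|g|-\eta)_+\le|g_2|$. So $\theta$ is dominated on $\mathcal G$ by the following seminorm on $L_2(P)$:

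$$\nu(g)=\inf_{g=g_1+g_2}\big\{H\|g_1\|_\infty+\sqrt{RV}\,\|g_2\|\big\}.$$

By the Hahn–Banach and Riesz theorems, some admissible $\alpha$ satisfies $E[\alpha g]\le\nu(g)$ for all $g\in L_2(P)$. Taking $g=\alpha$ gives $\|\alpha\|^2\le RV$. Taking $g=\operatorname{sign}\alpha$ gives $E|\alpha|\le H$. Now use (2). □

**Lemma A.2** (OLS weights). *Under Assumption 2.2:*

*(a) $E[\alpha^\circ_\pm\mathbf 1\{D=k\}]\le1$ for each $k$, where $\alpha^\circ_\pm$ are the positive and negative parts. In particular, $C(\alpha^\circ)\le K-1$.*

*(b) $C(\alpha^\circ)\le2/\rho$.*

*(c) $C(\alpha^\circ)\lesssim1+\sqrt{\rho^{-1}\log(1+\rho K^2)}$.*

*Proof.* Write $\alpha^\circ=U-X$ with $X=E[U\mid W]$. For bounded nondecreasing $F$, (1) gives

$$E\big[|U-X|\,|F(U)-F(X)|\big]=F(u_1)-F(u_0).\tag{8}$$

(a) Take $F(x)=\mathbf 1\{x\ge u_k\}$ and $F(x)=\mathbf 1\{x>u_k\}$. For $k\ge2$ the two parts have equal expectations, so each such arm contributes at most one to $C(\alpha^\circ)$.

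(b) Shift $u$ so that $EU=0$. Put $z_k=P(D=k)u_k$ and $Q_{jk}=E[p_k(W)\mid D=j]$. The matrix $Q$ is stochastic, with entries at least $\tau$. Admissibility says that $z-zQ=e_1-e_0$, where $e_k$ are the unit vectors. Since $\sum_kz_k=0$, subtracting $\tau$ from every entry of $Q$ does not change $zQ$. So $\|zQ\|_1\le(1-\rho)\|z\|_1$. Hence $E|X|\le E|U|=\|z\|_1\le2/\rho$, and $E|\alpha^\circ|\le4/\rho$.

(c) If $\rho K^2\le1$, use (a). Otherwise shift $u$ so that zero is a median of $X$. By the proof of (b), $E|X|\le2/\rho$ and $E|U|\le6/\rho$.

Apply (8) with $F(x)=\mathbf 1\{x>0\}$. Since $P(X\le0)\ge\frac12$ and $p_k\ge\tau$, we get $\frac\tau2\sum_k(u_k)_+\le1$. The negative parts are bounded in the same way. With $M=\sqrt\rho/\tau$, at most $4/\sqrt\rho$ arms therefore have $|u_k|>M$. By (a), they contribute at most $4/\sqrt\rho$ to $C(\alpha^\circ)$. The event $\{|U|\le M<|X|\}$ contributes at most one, by (8) with indicator functions at levels $\pm M$.

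For the remaining event $A=\{|U|,|X|\le M\}$, take $F(x)=\operatorname{sign}(x)\log(1+\rho\min\{|x|,M\})$. On $A$,

$$|U-X|\le(\rho^{-1}+|U|+|X|)\,|F(U)-F(X)|.$$

Cauchy–Schwarz and (8) yield

$$\big(E[|U-X|\mathbf 1_A]\big)^2\le\frac9\rho\cdot2\log(1+N\sqrt\rho).$$

Adding the three contributions proves (c), since $\rho K^2>1$. □

**Lemma A.3** (Small budgets). *Let $R=1+\varepsilon$ with $0<\varepsilon\le1$, and let $\Lambda=\log(e/\varepsilon)$. Then $\Gamma(K,\tau,R)\le12\sqrt{\Lambda/\rho}$.*

*Proof.* If $\rho\Lambda>1$, use Lemma A.2(b). Otherwise set

$$\gamma=6/\sqrt{\rho\Lambda}\ge6,\qquad x_0=\gamma\Lambda,\qquad x_1=x_0e^\Lambda.$$

Given $(u,v)$, shift both so that zero is a median of $u_0,\dots,u_K$. Let $F$ be odd and continuous, with derivative $0$ on $[0,x_0)$, $1-\gamma/x$ on $[x_0,x_1)$, and $1$ on $[x_1,\infty)$. Then $y(x)=x-F(x)$ is odd and nondecreasing, and $|y|\le2x_0$. So the second condition of Lemma A.1 holds with $H=4x_0=24\sqrt{\Lambda/\rho}$.

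For the first condition we condition on $W$. Write $x=v(W)$ and

$$J(z)=\{F(z)-F(x)\}^2-R(|z-x|-1)_+^2.$$

It suffices to show that $\sum_kp_k(W)J(u_k)\le0$. By symmetry assume $x\ge0$. If $x\le x_0-1$, then $F$ is 1-Lipschitz and constant on $[x-1,x+1]$, so $J\le0$. Suppose from now on that $x>x_0-1\ge5$.

**Step 1. Arms below the median.** For $z\le0$ put $d=x-z\ge x$. Then $0\le F(x)-F(z)\le d-y(x)$, and $x_0-1\le y(x)\le x$. Therefore

$$J(z)\le\{d-y(x)\}^2-(d-1)^2=-\{y(x)-1\}\{2d-y(x)-1\}\le-(x_0-2)(x-1)\le-\tfrac12x_0x.$$

These arms have total propensity at least $\rho/2$.

**Step 2. Arms above the median.** We show that $J(z)\le4x/\gamma$ for $z>0$. For $0\le\phi\le1$,

$$\sup_{d\ge0}\{\phi^2d^2-R(d-1)_+^2\}=\frac{R\phi^2}{R-\phi^2}\le\frac2{R-\phi^2}.\tag{9}$$

There are three cases.

- If $2x>x_1$, take $\phi=1$ in (9). Then $J(z)\le2/\varepsilon\le2x_1/x_0\le4x/\gamma$.
- If $2x\le x_1$ and $z\le2x$, the slope of $F$ between $z$ and $x$ is at most $\phi=1-\gamma/(2x)$. Since $R-\phi^2\ge\gamma/(2x)$, (9) gives $J(z)\le4x/\gamma$.
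- If $2x\le x_1$ and $z>2x$, then $y(z)-y(x)\ge y(2x)-y(x)\ge\gamma/2\ge1$. So $F(z)-F(x)\le z-x-1$, and $J(z)\le0$.

**Step 3. Summation.** Since $\rho x_0\gamma=36$,

$$\sum_kp_k(W)J(u_k)\le\frac{4x}\gamma-\frac{\rho x_0x}4=-\frac{5x}\gamma<0.$$

Lemma A.1 completes the proof. □

### A.3 Ladder designs

Let $\rho<1$ and $1\le L\le K$. Choose distinct arms $a_0=0,a_1,\dots,a_L=1$, and call the others *unused*. There are $L$ strata with probabilities $\mu_1,\dots,\mu_L$. In stratum $j$, arms $a_{j-1}$ and $a_j$ each have propensity $\tau+(1-\rho)/2$, and every other arm has propensity $\tau$.

Call the cells $(a_{j-1},j)$ and $(a_j,j)$ *main* and all other cells *rare*. The rare cells have total probability at most $\rho$. The main cells form a path from arm 0 to arm 1 that alternates between arms and strata.

Consider the weight equal to $1/P(a_j,j)$ on $(a_j,j)$, to $-1/P(a_{j-1},j)$ on $(a_{j-1},j)$, and to zero on rare cells. It is admissible, so

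$$V\le\frac4{1-\rho}\sum_j\frac1{\mu_j}.\tag{10}$$

**Lemma A.4** (Geometric ladders). *If $Z\ge4$ and $\rho\le1/400$, some ladder design has $\Gamma_P(R)\ge c\Phi-1$, where $c>0$ is universal.*

*Proof.* **Step 1. Reduction to the rare cells.** Put $S(\alpha)=E[|\alpha|\mathbf 1\{\text{rare}\}]$. Delete a main cell $e$ from the path. Let $u$ and $v$ be the indicators of the component containing arm 1, with $u=0$ on unused arms. Then $g=u(D)-v(W)$ has $\theta(g)=1$ and $|g|\le1$, and it vanishes on all other main cells. By (1), $P(e)|\alpha(e)|\ge1-S(\alpha)$.

There are $2(L-1)$ main cells outside arms 0 and 1, so

$$C(\alpha)\ge(L-1)\{1-S(\alpha)\}.\tag{11}$$

If $\|\alpha\|^2\le RV$, then (3) and Cauchy–Schwarz give

$$S(\alpha)\le S(\alpha^\circ)+\sqrt{\rho(R-1)V}.\tag{12}$$

**Step 2. OLS puts little weight on rare cells.** Write $\alpha^\circ=U-X$ and normalize $u_1=0$. Each main cell of stratum $j$ has probability at least $\mu_j/4$. By Lemma A.2(a), $|\alpha^\circ|\le4/\mu_j$ there. Summing along the path gives

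$$|v(j)|,\ |u_{a_{j-1}}|\le r_j:=8\sum_{i\ge j}1/\mu_i.$$

An unused arm has constant propensity, so admissibility forces $u_k=EX$. Thus

$$S(\alpha^\circ)\le\tau\sum_k|u_k|+\rho E|X|\le\tau\sum_jr_j+2\rho\sum_j\mu_jr_j.\tag{13}$$

**Step 3. Choice of the strata.** Set

$$B=\Big\lfloor\min\Big\{\tfrac12\log_2Z,\frac1{400\rho}\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\frac1{20\sqrt{\rho B}}\Big\rfloor,\qquad L=B\ell.$$

Both $B$ and $\ell$ are at least one. Also $L\le\sqrt{B/\rho}\le K$, because $B\le Z\le\rho K^2$.

Split the strata into $B$ consecutive blocks of length $\ell$. Give each stratum of block $i$ probability $2^{i-1}/\{\ell(2^B-1)\}$. Then $r_j\le16\ell/\mu_j$ and $\sum_j1/\mu_j\le2\ell^22^B$. By (10), (12) and (13),

$$S(\alpha)\le32\tau\ell^32^B+32\rho B\ell^2+4\ell\sqrt{\rho(R-1)2^B}.$$

Our choice ensures that $2^B\le K\sqrt\rho$, $(R-1)2^B\le1$ and $\rho B\ell^2\le1/400$. The three terms are therefore at most $0.004$, $0.08$ and $0.2$. By (11), $\Gamma_P(R)\ge(L-1)/2$. Finally, $L\ge\sqrt{B/\rho}/40\gtrsim\Phi$. □

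### A.4 Proof of Theorem 4.3

**Step 1. Properties of $\Psi$.** Since $I(L)=L^2\int_0^1\sqrt{Nz^2+L/3}\,dz$ and $\kappa<1$, we have

$$\max\{\tfrac12\sqrt NL^2,\ \kappa L^{5/2}\}\le I(L)\le\sqrt NL^2\qquad(0\le L\le N).$$

It follows that

$$\tfrac12\min\Big\{N,\frac1{2s\sqrt N}\Big\}\le\Psi(s)\le\frac1{2s\sqrt N}.\tag{14}$$

Any maximizer $L_*$ is positive and satisfies $sI'(L_*)\le1$. Since $I'(L)\ge2I(L)/L$, we get $sI(L_*)\le L_*/2$. This implies $s\sqrt NL_*\le1$ and $sI(L_*)\le\Psi(s)$. Evaluating the objective at $L_*$ then gives

$$(2-t/s)\Psi(s)\le\Psi(t)\le\Psi(s)\qquad(t\ge s).\tag{15}$$

**Step 2. The lower bound (4).** Let $s=\sqrt{R\tau/(1-\rho)}$. If $L_*\le4$, there is nothing to prove. Otherwise take a ladder with $L=\lceil L_*\rceil-1\le K$. Define $g=u(D)-v(W)$ by

$$v(j)=2j-1-L,\qquad u_{a_j}=2j-L\quad(0<j<L),\qquad u_0=1-L,\qquad u_1=L-1,\tag{16}$$

with $u=0$ on unused arms. Then $\theta(g)=2(L-1)$. On main cells, $g=0$ for arms 0 and 1, and $|g|=1$ for the other arms.

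Put $q_j^2=\sum_k\{u_k-v(j)\}^2$ and choose $\mu_j\propto1/q_j$. If $\alpha$ is admissible and $\|\alpha\|^2\le RV$, then (1) and (10) give

$$2(L-1)\le2C(\alpha)+\Big(RV\tau\sum_j\mu_jq_j^2\Big)^{1/2}\le2C(\alpha)+2s\sum_jq_j.$$

We have $\sum_ku_k=0$ and

$$\sum_ku_k^2=\tfrac13L(L-1)(L-2)+2(L-1)^2\le\tfrac13L^3+L^2.$$

Hence $q_j\le\sqrt{Nv(j)^2+L^3/3}+\sqrt N$. The points $v(j)$ are the midpoints of $L$ intervals of length two that partition $[-L,L]$. By convexity, $\sum_jq_j\le I(L)+\sqrt NL$. Therefore

$$C(\alpha)\ge L-1-sI(L)-s\sqrt NL\ge\Psi(s)-4.$$

**Step 3. A map for the upper bound (5).** Let $s=(\sqrt R-2)\sqrt\tau$. Given $(u,v)$, shift both so that $\sum_ku_k=0$. Define

$$q(z)^2=\sum_k(|z-u_k|-3)_+^2,\qquad\tilde q(x)^2=\sum_k(|x-u_k|-1)_+^2,\qquad\mathcal U=\bigcup_k[u_k-1,u_k+1].$$

Let $F$ have derivative $\min\{1,sq\}$ on $\mathcal U$ and derivative one elsewhere.

If $h\ge1$, then $|F(U)-F(X)|\le h+1\le2h$. If $h<1$, every $z$ between $U$ and $X$ is within distance two of $X$, so $q(z)\le\tilde q(X)$. The part of this segment within distance one of $U$ lies in $\mathcal U$, and the rest has length $h$. In both cases,

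$$|F(U)-F(X)|\le2h+s\tilde q(X).$$

Overlap gives $\|h\|^2\ge\tau\|\tilde q(X)\|^2$. Thus $\|F(U)-F(X)\|\le\sqrt R\,\|h\|$, which is the first condition of Lemma A.1.

**Step 4. The length lost by the map.** Let $A=\{z\in\mathcal U:sq(z)<1\}$ have Lebesgue measure $2L$, so $L\le N$. Then

$$u_1-u_0-\{F(u_1)-F(u_0)\}\le\int_A(1-sq).$$

Since the intervals $[u_k-1,u_k+1]$ cover $A$,

$$2\sum_ku_k^2+\frac{2N}3=\sum_k\int_{u_k-1}^{u_k+1}z^2\,dz\ge\int_Az^2\,dz\ge\frac{2L^3}3.$$

By the triangle inequality in $\mathbb R^N$,

$$q(z)\ge\Big(Nz^2+\sum_ku_k^2\Big)^{1/2}-3\sqrt N\ge\sqrt{Nz^2+L^3/3}-4\sqrt N.$$

The last expression increases in $|z|$, so

$$\int_A(1-sq)\le2L-2sI(L)+8s\sqrt NL.$$

The bound $q(z)\ge\sqrt N(|z|-3)$ also gives $L\le3+1/(s\sqrt N)$. If $s\sqrt N\ge1$, the integral is at most $2L\le8$. Otherwise $s\sqrt NL\le4$, and the integral is at most $2\Psi(s)+32$. Lemma A.1 with $H=2\Psi(s)+32$ proves (5).

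**Step 5. Asymptotics.** If $R,K\to\infty$ and $R\rho\to0$, then $\Psi(\sqrt{R\tau})\to\infty$ by (14). By (15), the bounds (4) and (5) are both asymptotic to it.

For the last claim, uniformly in $K$,

$$\Psi(s)\le\max_{L\ge0}(L-s\kappa L^{5/2})=\tfrac35\{2/(5\kappa s)\}^{2/3}.$$

Conversely, take $N=\lceil\{2/(5\kappa\sqrt{R\tau})\}^{2/3}\rceil$, so that $\rho\to0$. Evaluate the objective in (4) at $L=N$, where $I(N)=\kappa N^{5/2}$. □

### A.5 Proof of Theorem 4.2

Write $\Gamma(R)=\Gamma(K,\tau,R)$. Since $\tau\le1/6$, Theorem 4.1(ii) gives $R^\star-1\ge1/(54\tau)\ge1/9$.

**Step 1. $\Gamma(R)\lesssim\Phi$.** OLS is feasible for every $R$. So Lemma A.2 gives the bounds involving $1/\rho$ and $\rho K^2$. It remains to show, for $R>1$, that

$$\Gamma(R)\lesssim1+\sqrt{\rho^{-1}\log\{1+1/(R-1)\}}.$$

For $R\le2$ this is Lemma A.3. For $2\le R\le16$ use $\Gamma(R)\le\Gamma(2)$. For $R\ge16$, (5) and (14) give $\Gamma(R)\le15+(R\rho)^{-1/2}$.

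**Step 2. The factor $(1-R/R^\star)_+$.** Put $R_1=(1+R^\star)/2$. For $R\le R_1$ the factor is at least $1/20$, so Step 1 suffices. At $R_1$ we have $\Phi\le1+\sqrt{108/N}\le7$, so $\Gamma(R_1)\lesssim1$. For $R\ge R_1$, convexity and $\Gamma(R^\star)=0$ give

$$\Gamma(R)\le20\,\Gamma(R_1)(1-R/R^\star)_+.$$

This proves the upper bound.

**Step 3. $\Gamma(R)\ge c\Phi-c'$ for universal $c,c'>0$.** If $Z<4$, then $Z\le8/R$, so $\Phi\le1+\min\{K,\sqrt{8/(R\rho)}\}$. The claim follows from (4) and (14). If $Z\ge4$ and $\rho\le1/400$, use Lemma A.4. If $\rho>1/400$, then $\Phi\le401$ and the claim is trivial.

**Step 4. The lower bound.** If $\Phi\ge2c'/c$, Step 3 gives $\Gamma(R)\ge c\Phi/2$. Otherwise $\Phi$ is bounded, and Theorem 4.1(i) gives $\Gamma(R)\ge\frac12(1-R/R^\star)_+$. Every design used has at most $K$ strata. □

### A.6 Proof of Theorem 5.1

**Step 1. The gradient of an estimator.** Take $n$ large enough that $T_n$ has finite second moments on $\mathcal M$. Gaussian likelihood ratios are smooth in $L_2$ as functions of $m$, so $\psi_n(m)=E_mT_n$ is smooth. Its derivative in direction $b$ is

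$$\operatorname{Cov}_m\Big(T_n,\sum_ib(D_i,W_i)e_i\Big).$$

Write this linear functional of $b$ as $E[\alpha_{n,m}b]$. By Cauchy–Schwarz, $\|\alpha_{n,m}\|^2\le n\operatorname{Var}_m(T_n)$.

**Step 2. Averaging.** We integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). Let $\pi$ be a smooth probability density on the finite-dimensional space $\mathcal G$, supported in the interior of $\mathcal M$. Put $\alpha_n=\int\alpha_{n,m}\pi(m)\,dm$. By (6), $\limsup_n\|\alpha_n\|^2\le RV$. For $g\in\mathcal G$,

$$E[\alpha_ng]-\theta(g)=-\int\{\psi_n(m)-\theta(m)\}\,\partial_g\pi(m)\,dm=O(n^{-1/2}).$$

Pass to a subsequence along which $\mathcal C(T_n)$ tends to its limit inferior and $\alpha_n\to\alpha$. Then $\alpha$ is admissible and $\|\alpha\|^2\le RV$.

Take $b=\mathbf 1\{\alpha>0,\ D\ge2\}$. Letting $t\downarrow0$ in the definition of $\mathcal C$ gives $E[\alpha_nb]\le\mathcal C(T_n)$. Since $E[\alpha b]=C(\alpha)\ge\Gamma_P(R)$, the lower bound follows.

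**Step 3. Attainment.** If some cell is empty, set $T_n=0$. Otherwise let $\hat P$ be the empirical design and $\hat V$ its OLS variance. Let $\hat\alpha$ attain $\Gamma_{\hat P}(R)$, and set

$$T_n=n^{-1}\sum_i\hat\alpha(D_i,W_i)Y_i.$$

Conditionally on $(D_i,W_i)_{i\le n}$, this estimator is unbiased on $\mathcal M$. Its variance is at most $R\hat V/n$, and its response to $tb$ is at most $t\,\Gamma_{\hat P}(R)$.

In the variables $f(k,w)=P(k,w)\alpha(k,w)$, admissibility and $C$ do not depend on $P$, while $\|\alpha\|^2=\sum f^2/P$. Suppose every ratio $\hat P(k,w)/P(k,w)$ lies in $[(1+\delta)^{-1},1+\delta]$. Then $\hat V\le(1+\delta)V$. If $R\ge(1+\delta)^2$, we also have

$$\Gamma_{\hat P}(R)\le\Gamma_P\big(R/(1+\delta)^2\big).$$

The convex function $\Gamma_P$ is continuous on $(1,\infty)$. For $R=1$, use instead the continuity of the OLS weights in the design.

For fixed $\delta$, the ratio condition fails with exponentially small probability. Whenever no cell is empty, $\hat V\le2n$ and $\Gamma_{\hat P}(R)\le K-1$. Also $|\theta(m)|\le2$ on $\mathcal M$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves (6) and $\limsup_n\mathcal C(T_n)\le\Gamma_P(R)$. □

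### A.7 Proof of Proposition 5.1

Take the ladder with $L=K$ and $\mu_j=1/K$. By (10), $V\le8K^2$. Set $\delta=2\xi/\sqrt{n\rho}$ and $t=\delta/(K-1)$. With $g$ from (16), let $m^0=tg$, so that $\theta(m^0)=2\delta$. Let $m^1$ equal $m^0$ on main cells and zero on rare cells.

Under $m^1$, arms 0 and 1 have mean zero in every stratum. Each other arm has mean $t$ in one stratum, $-t$ in another, and zero elsewhere. This proves (i).

The two regression functions differ only on rare cells, and there by at most $2\delta$. The Kullback–Leibler divergence between the two sample laws is therefore at most $2n\rho\delta^2$. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt{n\rho}=2\xi$. By Markov's inequality,

$$P_{m^0}(T_n\le\delta)\le\frac{8RK^2}{n\delta^2}=2\xi.$$

Hence $P_{m^1}(T_n>\delta)\ge1-4\xi$. Finally,

$$\frac{\delta}{\sqrt{RV/n}}\ge\frac{2\xi}{\sqrt{8\xi^3}}=(2\xi)^{-1/2}.\qquad\square$$
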